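\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{Tower-type Thresholds for Separable Lyapunov Functions of Positive Leader-following Observers Over Switching Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper studies the discrete-time distributed observer of a marginally stable positive leader, with $N$ followers and arbitrary switching among unweighted digraphs rooted at the leader. When the followers communicate bidirectionally, a sum of local quadratic terms is a common Lyapunov function for every gain below $1/(N+1)$. We ask whether any sum of continuous local terms can play this role when links may be one-way. We show that each graph family has a positive critical gain. A weighted power sum works below it, and no separable function works above it. For the family of all rooted digraphs with $N\geq 6$, the reciprocal of this gain is a tower of exponentials of height $N+O(1)$, and so is the least possible order of vanishing of the function. Seven followers already require a gain below $10^{-500000}$. For large $N$, two bidirected paths and a single one-way link produce towers of height $N/2+O(1)$. The observer converges exponentially for all gains below $1/(N+1)$ throughout.

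\section{Introduction}

A distributed observer lets each follower in a network reconstruct the state of a leader that only a few followers can see \cite{hong,huang}. If the communication graph switches, a common Lyapunov function is a standard means of analysis. For positive systems one particularly wants a separable function, that is, a sum of terms each depending on one agent, since such functions can be stored and evaluated locally \cite{rantzer,dirr}.

Li, Zhang, Tang, and Li \cite{li} built positive consensus controllers on such an observer and made two observations about its error system. A sum of local quadratic forms decreases whenever the follower graph is connected and bidirected. A linear copositive function, on the other hand, can fail for two followers on a path whose leader link moves from one end to the other. Raising the degree from one to two thus repairs their counterexample. This suggests a question: if some links are one-way, can one again succeed by raising the degree, or by choosing the local terms in some other way?

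Earlier results do not settle this. Sums of convex local terms work for a fixed irreducible consensus system \cite{mangesius}. Under switching, the leaderless equal-neighbor algorithm has no common quadratic Lyapunov function \cite{jlm,ot}, and no submultiplicative consensus seminorm contracts all rooted stochastic matrices with positive diagonal \cite{ofir}. For general switched linear systems, the degree of a polynomial Lyapunov function cannot be bounded in terms of the dimension \cite{mason,ahmadi}. Obstructions to separability are known for nonlinear monotone systems \cite{dirr}. We know of no criterion covering all separable functions for a switched consensus system, and of no estimate of the gain or degree they require.

We give both. Put $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$, so that $\tow(3)=16$ and $\tow(4)=65536$. For the observer of \cite{li} with a marginally stable leader, our contributions are the following.
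\begin{itemize}
\item Every family of rooted digraphs has a critical gain $\mu^*>0$, determined by inequalities between geometric means. Below $\mu^*$ a weighted power sum is a strict common Lyapunov function. Above $\mu^*$ there is no continuous separable one, even locally and nonstrictly.
\item For the family of all rooted digraphs with $N\geq6$,
\[
\tow(N-2)\leq 1/\mu^*\leq N\tow(N+2).
\]
The least order of vanishing of a separable common Lyapunov function, over all gains below $1/(N+1)$, lies between $\tow(N-2)$ and $\tow(N+2)$. The lower bound applies in particular to the degree of a separable polynomial.
\item For $N\geq 1006$, lengthen the two-graph example of \cite{li} to $N$ followers and add one directed link to one graph. The reciprocal critical gain and the least order become towers of height $N/2+O(1)$. Without that link, order two works for all gains below $1/(N+1)$.
\end{itemize}

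Section \ref{sec:pre} fixes notation and states the problem. Section \ref{sec:main} proves the results, and Section \ref{sec:discuss} discusses them. Section \ref{sec:example} contains a small example, and Section \ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Graph theory}

Node $0$ is the leader and $\bar\N=\{1,\dots,N\}$ is the set of followers. An edge $(j,i)$ means that $i$ receives information from $j$. Digraphs are unweighted, have no loops, and have no edge entering $0$. Let $\N_i$ be the set of in-neighbors of $i$, and let $d_i=|\N_i|\leq N$. A follower is \emph{pinned} if $0\in\N_i$. A digraph is \emph{rooted} if every follower is reachable from $0$, or equivalently if some edge enters each nonempty set of followers from outside.

Vectors in $\R^N$ are indexed by the followers, and their $0$-th coordinate is understood to be zero. The grounded Laplacian of $\G$ is then given by $(H_\G x)_i=\sum_{j\in\N_i}(x_i-x_j)$.

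\subsection{Positive observer}

We write $x>{\bf 0}$ if $x$ is nonnegative and nonzero, and $x\gg{\bf 0}$ if all its entries are positive. The leader obeys $w_0(k+1)=A_0w_0(k)$ in $\R^{n_0}_+$. The observer of \cite{li} is
\[
w_i(k+1)=A_0w_i(k)+\mu A_0\sum_{j\in\N_i(k)}\big(w_j(k)-w_i(k)\big),\qquad w_i(0)={\bf 0}.
\]
As in that paper, the gain always satisfies $0<\mu<1/(N+1)$. The errors $\tilde w_i=w_0-w_i$ are nonnegative and obey
\begin{equation}\label{eq:error}
\tilde w(k+1)=(M_{\G(k)}\otimes A_0)\tilde w(k),\qquad M_\G=I-\mu H_\G .
\end{equation}
Each $M_\G$ is nonnegative with row sums at most one. The following assumptions hold throughout.

\begin{ass}\label{ass:leader}
The matrix $A_0$ is nonnegative with spectral radius one, and $A_0^\top P_0A_0\preceq P_0$ for some diagonal $P_0\succ0$.
\end{ass}

\begin{ass}\label{ass:graph}
The graph $\G(k)$ switches arbitrarily in a nonempty family $\F$ of rooted digraphs.
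\end{ass}

Assumption \ref{ass:leader} is that of \cite{li}, except that we exclude leaders whose state tends to zero for every initial condition. We fix a Perron vector $v>{\bf 0}$, so that $A_0v=v$. Assumption \ref{ass:graph} omits the requirement in \cite{li} that the follower graph be connected and bidirected.

\subsection{Problem formulation}

\begin{defn}
A \emph{separable common Lyapunov function} (SCLF) for $(\F,\mu)$ is a function $V(\tilde w)=\sum_iV_i(\tilde w_i)$ such that
\begin{itemize}
\item[1)] each $V_i\colon\R_+^{n_0}\to\R_+$ is continuous and vanishes exactly at the origin;
\item[2)] $V((M_\G\otimes A_0)\tilde w)\leq V(\tilde w)$ for all $\G\in\F$ and all sufficiently small $\tilde w\geq{\bf 0}$.
\end{itemize}
Its \emph{order} is
\[
\ord V=\sup\Big\{\alpha\in\R\colon \int_0^1V(t\,{\bf 1}\otimes v)\,t^{-\alpha-1}\,dt<\infty\Big\}\in[0,\infty].
\]
\end{defn}

No smoothness, convexity, or monotonicity is required. The order of a homogeneous function is its degree, and the order of a polynomial is at most its degree. Our existence results use the power sums
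\[
V_{p,c}(\tilde w)=\sum_{i=1}^Nc_i(\tilde w_i^\top P_0\tilde w_i)^{p/2},\qquad p\geq1,\quad c\gg{\bf 0}.
\]
We call $V_{p,c}$ \emph{contractive} if each step of \eqref{eq:error}, from any state, reduces it by at least a fixed factor. The function used in \cite{li} is $V_{2,{\bf 1}}$.

\begin{prob}
Given $\F$, determine the gains for which an SCLF exists, and determine how large its order must be.
\end{prob}

\section{Main Result}\label{sec:main}

We first construct Lyapunov functions for small gains. We then reduce arbitrary separable functions to power sums, and use this reduction to obtain the critical gain and the lower bounds.

For $z\in\R^N_+$ and $1\leq p<\infty$, define
\begin{align*}
[g^p_{\G,\mu}(z)]_i&=\Big((1-\mu d_i)z_i^{1/p}+\mu\sum_{j\in\N_i}z_j^{1/p}\Big)^p,\\
[g^\infty_{\G,\mu}(z)]_i&=z_i^{1-\mu d_i}\prod_{j\in\N_i}z_j^{\mu}.
\end{align*}
Thus $g^p$ is the map $x\mapsto M_\G x$ in the coordinates $z_i=x_i^p$. These maps are continuous and homogeneous of degree one. Their entries are power means, so $g^p(z)$ decreases to $g^\infty(z)$ as $p\to\infty$.

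The first lemma records that convergence itself is not at issue. Its part 1) is the classical spreading argument for rooted graphs \cite{cao}.

\begin{lem}\label{lem:basic}
\begin{itemize}
\item[1)] System \eqref{eq:error} is exponentially stable for every $0<\mu<1/(N+1)$.
\item[2)] Let $1\leq p<\infty$ and $c\gg{\bf 0}$. If $c^\top g^p_{\G,\mu}(z)<c^\top z$ for all $z>{\bf 0}$ and $\G\in\F$, then $V_{p,c}$ is contractive.
\end{itemize}
\end{lem}
\begin{proof}
Put $x_i=(\tilde w_i^\top P_0\tilde w_i)^{1/2}$. The triangle inequality and Assumption \ref{ass:leader} give $x(k+1)\leq M_{\G(k)}x(k)$. Part 2) follows by homogeneity and compactness of the simplex.

For part 1), let $y(k)={\bf 1}-M_{\G(k-1)}\cdots M_{\G(0)}{\bf 1}\geq{\bf 0}$, and assign the value $1$ to the leader. At each step, $y_i$ is replaced by an average over $\N_i\cup\{i\}$ with all weights at least $\mu$. The set of nodes with $y_i(k)\geq\mu^k$ therefore gains a node at each step until it contains them all. Every product of $N$ matrices $M_\G$ thus has row sums at most $1-\mu^N$.
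\end{proof}

The \emph{surplus} $\beta_j$ of follower $j$ is its out-degree minus its in-degree. Let $B=\sum_j\max\{\beta_j,0\}$.

\begin{thm}\label{thm:upper}
Suppose $\min\{p,1/(N\mu)\}\geq\tow(h)$. Then $V_{p,{\bf 1}}$ is contractive in each of the following cases:
\begin{itemize}
\item[1)] $h=N+2$;
\item[2)] $h=h_0+r-1$, where $h_0\geq3$ and $r\geq1$ are integers such that, in every graph of $\F$, we have $4(B+1)\leq\tow(h_0)$ and each follower of positive surplus is within distance $r$ from the leader.
\end{itemize}
\end{thm}
\begin{proof}
Fix $\G\in\F$ and $x>{\bf 0}$. Put $z_i=x_i^p$ and $\nu=N\mu$, and associate with each edge $(j,i)$ the number
\[
\psi_{ji}=\nu^{-1}\big[((1-\nu)x_i+\nu x_j)^p-z_i\big].
\]
Since $(M_\G x)_i=(1-d_i/N)x_i+N^{-1}\sum_{j\in\N_i}((1-\nu)x_i+\nu x_j)$, convexity yields
\[
\sum_i(M_\G x)_i^p-\sum_iz_i\leq\mu\sum_{(j,i)}\psi_{ji}.
\]
By Lemma \ref{lem:basic}, it suffices to derive a contradiction from $\sum\psi_{ji}\geq0$.

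Convexity of $t^p$ and of $t^{p/2}$ gives, respectively,
\begin{equation}\label{eq:psi}
\psi_{ji}\leq z_j-z_i,\qquad \psi_{ji}\leq2\sqrt{z_iz_j}+\nu z_j .
\end{equation}
The first inequality is strict unless $x_i=x_j$.

Let $q_k=\tow(k)/4$. We claim that, for $\Gamma>0$ and $3\leq k\leq h$,
\begin{equation}\label{eq:step}
z_i\geq\Gamma/q_k\ \text{ and }\ -\psi_{ji}\leq q_kz_i\quad\Longrightarrow\quad z_j\geq\Gamma/q_{k+1}.
\end{equation}
We may assume $\xi=x_j/x_i<1$. The hypothesis says $(1-\nu(1-\xi))^p\geq1-\nu q_k$. We have $\nu q_k\leq1/4$ and $q_k/p\leq1/4$. Taking logarithms and using $t\leq-\ln(1-t)\leq t/(1-t)$, we obtain
\[
1-\xi\leq\frac{4q_k}{3p}\leq\frac13,\qquad p\ln\xi\geq-\frac32p(1-\xi)\geq-2q_k .
\]
Hence $z_j\geq\Gamma/(q_ke^{2q_k})$. Since $Te^{T/2}\leq2^T$ for $T\geq16$, we have $q_ke^{2q_k}\leq q_{k+1}$. This proves \eqref{eq:step}.

In case 1), relabel the followers so that $z_1\geq\dots\geq z_N$, and take $\Gamma=(\sum_i\sqrt{z_i})^2$. A term $\psi_{ji}$ is positive only if $z_j>z_i$. By \eqref{eq:psi} and $\nu N\leq1$, the positive terms sum to at most
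\[
2\sum_{j<i}\sqrt{z_iz_j}+\nu N\sum_jz_j\leq\Gamma .
\]
Thus $-\psi_{ji}\leq\Gamma$ on every edge. Some $l$ satisfies $\sqrt{z_l}\geq2^{-l}\sqrt\Gamma$, and so $z_l\geq\Gamma/q_{l+2}$, because $4^{l+1}\leq\tow(l+2)$.

Whenever $z_l\geq\Gamma/q_{l+2}$, choose an edge $(j,i)$ entering $\{1,\dots,l\}$. It satisfies the hypothesis of \eqref{eq:step} with $k=l+2$. Therefore $z_j\geq\Gamma/q_{l+3}>0$. So $j$ is a follower, $l<N$, and $z_{l+1}\geq\Gamma/q_{l+3}$. This argument can be repeated indefinitely, which is impossible.

In case 2), let $\delta_{ji}=z_j-z_i-\psi_{ji}\geq0$. Since $\G$ is rooted and $x\neq{\bf 0}$, some $\delta_{ji}$ is positive. Hence
\[
0<\sum_{(j,i)}\delta_{ji}\leq\sum_{(j,i)}(z_j-z_i)=\sum_j\beta_jz_j\leq Bz_{*},
\]
where $z_*$ is the largest value of $z$ at a follower of positive surplus. In particular, such a follower exists and $z_*>0$. Every edge satisfies $-\psi_{ji}\leq Bz_*+z_i$.

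Take $\Gamma=q_{h_0}z_*$. If $k\geq h_0$ and $z_i\geq\Gamma/q_k$, then
\[
-\psi_{ji}\leq(B+1)(q_k/q_{h_0})z_i\leq q_kz_i .
\]
Start at the follower attaining $z_*$ and apply \eqref{eq:step} backwards along a shortest path from the leader, with $k=h_0,h_0+1,\dots$. After at most $r$ steps we get $z_0>0$, a contradiction.
\end{proof}

Next we show that general local terms offer essentially no advantage over powers. We average $V$ over dilations, as in Rosier's construction of homogeneous Lyapunov functions \cite{rosier}. The averaging weight is modified at the critical exponent to force its mass towards the origin, an idea due to Patterson \cite{patterson}.

\begin{lem}\label{lem:hom}
Let $V$ be an SCLF for $(\F,\mu)$, and let $S\subseteq\bar\N$ be nonempty. There are $p\in[1,\infty]$ and $c>{\bf 0}$ supported in $S$ such that
\begin{equation}\label{eq:weak}
c^\top g^p_{\G,\mu}(z)\leq c^\top z
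\end{equation}
for all $\G\in\F$ and all $z\geq{\bf 0}$ supported in $S$. Moreover:
\begin{itemize}
\item[1)] if $S=\bar\N$, one may take $p=\max\{1,\ord V\}$;
\item[2)] if $c_i>0$ and $\N_i\subseteq S$ in some $\G\in\F$, then $c_j>0$ for all $j\in\N_i$.
\end{itemize}
\end{lem}
\begin{proof}
Put $\phi_i(t)=V_i(\delta tv)$ with $\delta>0$ small. Apply the Lyapunov inequality at $\delta t\,x\otimes v$, where $t\in[0,1]$ and $x\in[0,1]^N$ is supported in $S$. Discarding nonnegative terms gives
\[
\sum_{i\in S}\phi_i(t(M_\G x)_i)\leq\sum_{i\in S}\phi_i(tx_i).
\]
For a positive weight $\omega$, let $I_i(a)=\int_0^1\phi_i(at)\omega(t)\,dt/t$ and $Z=\sum_{i\in S}I_i(1)$. Then
\begin{equation}\label{eq:averaged}
\sum_{i\in S}I_i((M_\G x)_i)\leq\sum_{i\in S}I_i(x_i).
\end{equation}
Also $I_i(0)=0$, and $I_i(a)=\int_0^a\phi_i(t)\omega(t/a)\,dt/t$ for $0<a\leq1$. Let $\alpha\in[0,\infty]$ be the supremum of the exponents $\gamma$ for which $\int_0^1\sum_{i\in S}\phi_i(t)t^{-\gamma-1}dt$ converges. For $S=\bar\N$, this is $\ord V$.

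Suppose first that $\alpha<\infty$. For $0<\varepsilon<1$, take
\[
\omega(t)=t^{-\alpha}\min\{t^{-\varepsilon},Kt^{\varepsilon}\}.
\]
By the definition of $\alpha$, the number $Z$ is finite and tends to infinity with $K$. Choose $K$ so that $Z\geq1/\varepsilon$. For $0<a\leq1$ we have $a^{\alpha+\varepsilon}\omega(t)\leq\omega(t/a)\leq a^{\alpha-\varepsilon}\omega(t)$. Consequently,
\[
a^{\alpha+\varepsilon}\Big(I_i(1)-\int_a^1\phi_i(t)t^{-\alpha-2}dt\Big)\leq I_i(a)\leq a^{\alpha-\varepsilon}I_i(1).
\]
Let $\varepsilon\to0$ along a sequence on which $I_i(1)/Z\to c_i$ for all $i\in S$. Then $\sum_{i\in S} c_i=1$ and $I_i(a)/Z\to c_ia^\alpha$, with the convention $0^0=0$. Thus \eqref{eq:averaged} gives $\sum c_i(M_\G x)_i^\alpha\leq\sum c_ix_i^\alpha$.

If $\alpha\geq1$, this is \eqref{eq:weak} with $p=\alpha$, by homogeneity. If $\alpha<1$, take $x$ to be the $j$-th unit vector, with $j\in S$. We get
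\[
\sum_ic_i(M_\G)_{ij}\leq\sum_ic_i(M_\G)_{ij}^\alpha\leq c_j,
\]
which is \eqref{eq:weak} with $p=1$.

If $\alpha=\infty$, take $\omega(t)=t^{-n}$. Then $Z$ is finite, positive, and nondecreasing in $n$. Uniformly for $a\in[0,1]$,
\[
0\leq a^nI_i(1)-I_i(a)\leq n^{-1}\max_{[0,1]}\phi_i .
\]
For $z\in[0,1]^N$ supported in $S$, substitute $x_i=z_i^{1/n}$ in \eqref{eq:averaged} and divide by $Z$. Passing to a subsequence on which $I_i(1)/Z\to c_i$ gives \eqref{eq:weak} with $p=\infty$.

Finally, \eqref{eq:weak} always implies the same inequality for $g^\infty$. In the situation of 2), take $z$ equal to one on $S$, and then let the single coordinate $z_j$ tend to infinity. The left side is at least $c_iz_j^\mu$, so $c_j$ cannot be zero.
\end{proof}

Call a gain $\mu\in(0,1/(N+1))$ \emph{feasible} for $\F$ if some $c\gg{\bf 0}$ satisfies
\begin{equation}\label{eq:feasible}
c^\top g^\infty_{\G,\mu}(z)<c^\top z\qquad\text{for all }z>{\bf 0}\text{ and }\G\in\F .
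\end{equation}
Let $\mu^*(\F)$ be the supremum of the feasible gains. It is positive, by the strict inequality proved in Theorem \ref{thm:upper} and the bound $g^\infty\leq g^p$.

\begin{thm}\label{thm:critical}
If $\mu<\mu^*(\F)$, then some $V_{p,c}$ is contractive. If $\mu>\mu^*(\F)$, then $(\F,\mu)$ has no SCLF.
\end{thm}
\begin{proof}
It suffices to prove two facts: a feasible gain has a contractive $V_{p,c}$, and if an SCLF exists at $\mu$, then every $\mu'<\mu$ is feasible.

For the first, consider the sets of $z$ in the simplex on which $c^\top g^p_{\G,\mu}(z)<c^\top z$ for all $\G\in\F$. They are relatively open and increase with $p$. By \eqref{eq:feasible} they cover the simplex, so one of them is the whole simplex. Lemma \ref{lem:basic} now applies.

For the second, write $g_\G=g^\infty_{\G,\mu}$ and $g'_\G=g^\infty_{\G,\mu'}$, and suppose $\mu'$ is not feasible. Consider the compact convex hull of the vectors $g'_\G(z)-z$, with $\G\in\F$ and $z$ in the simplex. It must meet $\R^N_+$. Otherwise strict separation would give $c\geq{\bf 0}$ that is negative on this hull, and a small perturbation would make $c\gg{\bf 0}$. By homogeneity, there are therefore finitely many $\G_l\in\F$ and $z^l>{\bf 0}$ with
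\[
\sum_l\big(g'_{\G_l}(z^l)-z^l\big)\geq{\bf 0}.
\]
Let $S$ be the union of the supports of the $z^l$, and take $c$ from Lemma \ref{lem:hom}. With $\tau=\mu'/\mu\in(0,1)$, the arithmetic--geometric mean inequality gives
\[
[g'_\G(z)]_i=z_i^{1-\tau}[g_\G(z)]_i^\tau\leq(1-\tau)z_i+\tau[g_\G(z)]_i,
\]
with equality only if $[g_\G(z)]_i=z_i$. Hence
\[
0\leq\sum_lc^\top\big(g'_{\G_l}(z^l)-z^l\big)\leq\tau\sum_lc^\top\big(g_{\G_l}(z^l)-z^l\big)\leq0 .
\]
It follows that $[g_{\G_l}(z^l)]_i=z^l_i$ for all $l$ whenever $c_i>0$.

Choose $l$ such that $T=\{i\colon c_i>0,\ z^l_i>0\}$ is nonempty. For $i\in T$, the geometric mean $[g_{\G_l}(z^l)]_i$ is positive. Every in-neighbor $j$ of $i$ in $\G_l$ thus has $z^l_j>0$, and so is a follower in $S$. Part 2) of Lemma \ref{lem:hom} gives $c_j>0$, so $j\in T$. No edge of $\G_l$ enters $T$ from outside, which contradicts Assumption \ref{ass:graph}.
\end{proof}

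To obtain lower bounds, we must eliminate the unknown weights $c$. A \emph{test} is a finite list of pairs $(\G_l,m^l)$ with $\G_l\in\F$ and $m^l\gg{\bf 0}$. Call an edge of $\G_l$ \emph{active} if it enters a follower that is not pinned in $\G_l$. Give each active edge $(j,i)$ the flow $m^l_i$, and add the flows over $l$. The test is \emph{balanced} if inflow equals outflow at each follower and the active edges together form a strongly connected digraph on $\bar\N$. Define
\[
E=\sum_l\ \sum_{(j,i)\text{ active in }\G_l}m^l_i\ln\frac{m^l_j}{m^l_i},\qquad
W=\sum_l\ \sum_{i\text{ pinned in }\G_l}d_i(\G_l)\,m^l_i .
\]

\begin{lem}\label{lem:test}
If $\F$ has a balanced test with $E/W>1$, then $1/\mu^*(\F)\geq E/W$. Moreover, every SCLF for $\F$, at any gain, has order at least $E/W$.
\end{lem}
\begin{proof}
Let $V$ be an SCLF at gain $\mu$, and apply Lemma \ref{lem:hom} with $S=\bar\N$. Strong connectivity and part 2) of that lemma give $c\gg{\bf 0}$. For a pair $(\G,m)$ in the test, set $z_i=m_i/c_i$. If $i$ is not pinned, then $g^p\geq g^\infty$ and $e^t\geq1+t$ imply
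\[
c_i[g^p_{\G,\mu}(z)]_i-m_i\geq\mu m_i\sum_{j\in\N_i}\Big(\ln\frac{m_j}{m_i}+\ln c_i-\ln c_j\Big).
\]
If $i$ is pinned, Bernoulli's inequality and nonnegativity give
\[
c_i[g^p_{\G,\mu}(z)]_i-m_i\geq-m_i\min\{1,p\mu d_i\}\geq-d_im_i\min\{1,p\mu\}.
\]
Sum over the followers and over the test. The terms containing $\ln c$ cancel by balance, so \eqref{eq:weak} yields $\mu E\leq W\min\{1,p\mu\}$. Thus $1/\mu\geq E/W$ and $\max\{1,\ord V\}\geq E/W>1$. By Theorem \ref{thm:critical}, the bound on $1/\mu$ holds for every $\mu<\mu^*(\F)$.
\end{proof}

Let $p^*(\F)$ be the infimum of the orders of SCLFs for $\F$, taken over all gains. Define
\[
R_5=15,\qquad R_{n+1}=e^{R_n-1}.
\]
For $N\geq6$, let $\G^\circ$ consist of the edge $(0,1)$, the bidirected path $1,2,\dots,N$, and the six edges $(j,i)$ with $N-4\leq i$ and $i+2\leq j\leq N$.

\begin{thm}\label{thm:all}
Let $N\geq6$, and suppose $\F$ contains the $N$ graphs obtained from $\G^\circ$ by shifting the follower labels cyclically. Then
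\begin{align*}
\tow(N-2)\leq R_N/2&\leq p^*(\F)\leq\tow(N+2),\\
R_N/2&\leq1/\mu^*(\F)\leq N\tow(N+2).
\end{align*}
This applies to the family of all rooted digraphs, and to those with a strongly connected follower graph.
\end{thm}
\begin{proof}
The upper bounds follow from Theorems \ref{thm:upper} and \ref{thm:critical}. For the lower bounds, define $m$ by
\[
(m_{N-4},\dots,m_N)=(1,8,16,32,48),\qquad m_{N-n}=m_{N-n+1}/R_{n+1}\quad(5\leq n<N).
\]
Use the $N$ simultaneous cyclic shifts of $(\G^\circ,m)$ as a test. At each follower, both inflow and outflow equal the total flow on the active edges of $\G^\circ$. The shifts of the active edge $(1,2)$ form a cycle through all followers. Hence the test is balanced.

Let $E_n$ be the contribution to $E$ of the active edges of $\G^\circ$ among its last $n$ followers. Each of the last five followers listens to all later ones. Therefore
\begin{align*}
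E_5&=\sum_{N-4\leq i<j\leq N}m_i\ln\frac{m_j}{m_i}-\sum_{i=N-3}^Nm_i\ln\frac{m_i}{m_{i-1}}\\
&=(89\ln2+57\ln\tfrac32)-(72\ln2+48\ln\tfrac32)=17\ln2+9\ln\tfrac32>15.4 .
\end{align*}
Suppose $E_n\geq R_nm_{N-n+1}$, as holds for $n=5$. Adding follower $N-n$ introduces the edge $(N-n,N-n+1)$, which contributes $-(R_n-1)m_{N-n+1}$. The reverse edge, if active, contributes a positive amount. Thus
\[
E_{n+1}\geq m_{N-n+1}=R_{n+1}m_{N-n}.
\]
By induction, $E=NE_N\geq NR_Nm_1$, whereas $W=2Nm_1$. Lemma \ref{lem:test} gives both lower bounds $R_N/2$.

Finally, $R_6/2=e^{14}/2>\tow(4)$, and $e^{R-1}/2\geq2^{R/2}$ for $R\geq15$. Hence $R_N/2\geq\tow(N-2)$.
\end{proof}

We now show that a single one-way link is enough to create a tower. Put $s=\lfloor N/2\rfloor$. Both $\G_1$ and $\G_2$ contain the bidirected path $1,2,\dots,N$. In addition, $\G_1$ has the edges $(0,1)$ and $(s+2,s)$, and $\G_2$ has the edge $(0,N)$. Without $(s+2,s)$, both graphs satisfy the assumptions of \cite{li}, and $V_{2,{\bf 1}}$ is contractive for all gains below $1/(N+1)$.

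\begin{thm}\label{thm:one}
Let $N\geq1006$ and $\F=\{\G_1,\G_2\}$. Then
\begin{align*}
\tow(s-498)&\leq p^*(\F)\leq\tow(s+4),\\
\tow(s-498)&\leq1/\mu^*(\F)\leq N\tow(s+4).
\end{align*}
\end{thm}
\begin{proof}
The only positive surplus is $\beta_{s+2}=1$ in $\G_1$. The upper bounds follow from Theorem \ref{thm:critical} and case 2) of Theorem \ref{thm:upper}, with $h_0=3$ and $r=s+2$.

For the lower bounds, let $J(a,b)=(a-b)\ln(a/b)$. Two opposite active edges between $i$ and $j$ contribute $-J(m_i,m_j)$ to $E$. We will use
\begin{equation}\label{eq:J}
\frac{(a-b)^2}{\max\{a,b\}}\leq J(a,b)\leq\frac{(a-b)^2}{\min\{a,b\}} .
\end{equation}
Define a decreasing sequence by
\[
\theta_k=(1-k/500)^2\quad(0\leq k<500),\qquad\theta_k=\tow(k-496)^{-2}\quad(k\geq500),
\]
and put $J_k=J(\theta_k,\theta_{k+1})$. For $k\leq498$ and $l=499-k$, the inequality $\ln(1+1/l)\leq1/\sqrt{l(l+1)}$ gives
\[
J_k=2(2l+1)\ln(1+1/l)/500^2\leq4.25/500^2 .
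\]
For the other terms we use $J_k\leq\theta_k\ln(1/\theta_{k+1})$. This gives $J_{499}<10^{-4}$, and $J_k\leq2\ln2/\tow(k-496)$ for $k\geq500$. Altogether,
\begin{equation}\label{eq:sumJ}
\sum_{k\geq0}J_k<0.009 .
\end{equation}

Our test is $(\G_1,a),(\G_2,b)$, where
\[
(a_i,b_i)=\begin{cases}
(2\theta_k,\ 8-2\theta_k),&i=s-k,\ k\geq0,\\
(3,\ 7),&i=s+1,\\
(12-8\theta_k,\ 8\theta_k),&i=s+2+k,\ k\geq0,
\end{cases}
\]
except that $b_1=8$ and $a_N=12$. Each path edge is active in at least one graph. Its total flow is $8$ if it enters a node $i\leq s$, is $10$ if it enters $s+1$, and is $12$ otherwise. The path therefore carries a net flow of $2$ from $s$ through $s+1$ to $s+2$, and no other net flow. The extra edge $(s+2,s)$ returns the flow $a_s=2$. So the test is balanced.

The edges among $s,s+1,s+2$ contribute
\[
2\ln2-J(2,3)-J(3,4)-J(6,7)-J(7,8)=\ln\tfrac32 .
\]
Now consider the other path links, apart from $\{1,2\}$ and $\{N-1,N\}$. By \eqref{eq:J} and $\theta_k\leq1$, the link corresponding to $\theta_k,\theta_{k+1}$ costs at most $2J_k+\frac23J_k$ on the left side, and at most $8J_k+16J_k$ on the right side.

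On $\{1,2\}$, only $(1,2)$ is active in $\G_1$, and it costs
\[
a_2\ln(a_2/a_1)=J(a_1,a_2)+a_1\ln(a_2/a_1)\leq2J_{s-2}+a_2 .
\]
In $\G_2$ this link costs $J(8,8-a_2)\leq a_2$. Likewise, $\{N-1,N\}$ costs at most $8J_{N-s-3}+b_{N-1}$ in $\G_2$ and at most $2b_{N-1}$ in $\G_1$. Since $s\geq503$, both $a_2$ and $b_{N-1}$ are at most $2^{-29}$. With \eqref{eq:sumJ}, we conclude that
\[
E\geq\ln\tfrac32-27\sum_kJ_k-2a_2-3b_{N-1}>\tfrac18 .
\]
On the other hand,
\[
W=2a_1+2b_N\leq20\,\theta_{s-2}=20\tow(s-498)^{-2}.
\]
Hence $E/W\geq\tow(s-498)^2/160\geq\tow(s-498)$, and Lemma \ref{lem:test} applies.
\end{proof}

\section{Discussion}\label{sec:discuss}

\subsection{The source of the tower}

In the proof of Theorem \ref{thm:all}, a small group of distant followers can increase a power sum, and the increase must be offset along the path to the leader. Each further link on that path turns the ratio $R$ of increase to local stored value into $e^{R-1}$. This map has the fixed point $1$, and from any $R>1$ its iterates eventually grow like a tower. The implication \eqref{eq:step} shows that one link cannot do much worse than one exponential.

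Cycles within a graph are not needed. Consider a directed path starting at the leader and ending in a node with five leaves. Give this node the value $m_i=1$ and each leaf the value $1/e$. These six followers contribute $5/e$ to $E$, and three iterations of $R\mapsto e^{R-1}$ take $5/e$ above $15$. For $N\geq10$, the proof of Theorem \ref{thm:all} therefore gives the lower bound $\tow(N-6)$ on both $p^*$ and $1/\mu^*$ for the $N$ cyclic relabelings of this directed tree.

\subsection{Relationships with existing results}

Replacing $g^\infty$ by $g^1$ in \eqref{eq:feasible} gives the condition for a strict linear copositive function. Fornasini and Valcher \cite{fv} characterize that condition through convex hulls, and \cite{li} invokes their criterion. Our separation step follows the same pattern. Theorem \ref{thm:critical} says that passing from arithmetic to geometric means captures all continuous separable functions, except possibly at the single gain $\mu^*$.

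Olshevsky and Tsitsiklis \cite{ot} exclude all quadratic functions for a different, leaderless model, by averaging over relabelings. We borrow this use of symmetry in Theorem \ref{thm:all}, but exclude separable functions of every form once the gain exceeds $\mu^*$. Sorting the states and examining the edges across each cut, as in Theorem \ref{thm:upper}, is also a familiar technique \cite{ht}.

The unbounded degrees in \cite{mason,ahmadi} arise in fixed dimension, for systems approaching the boundary of stability. Here the graphs are unweighted, and any $N$ steps contract by the factor $1-\mu^N$. At $\mu=1/(N+2)$, for example, this margin is only of size $e^{-O(N\ln N)}$, yet Theorem \ref{thm:all} excludes every SCLF for $N\geq6$. Our lower bounds make no claim about nonseparable or time-varying Lyapunov functions.

\section{Example}\label{sec:example}

The obstruction can be checked by hand. Take $N=6$, $A_0=1$, $\mu=0.1$, and the graph $\G^\circ$. For any $p\geq1$, let
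\[
(x_1^p,\dots,x_6^p)=(e^{-14},1,8,16,32,48).
\]
The two estimates in Lemma \ref{lem:test}, with $c={\bf 1}$, give
\[
\sum_i(M_{\G^\circ}x)_i^p-\sum_ix_i^p\geq0.1\,(15.4-14)-e^{-14}>0.13 .
\]
Thus one step increases the unweighted power sum of every degree.

Allowing the six cyclic relabelings rules out all other local terms as well. Since $R_6/2>6\times10^5$, an SCLF for this family needs a gain below $1.7\times10^{-6}$ and an order above $600000$. For seven followers,
\[
R_7/2=\tfrac12\exp(e^{14}-1)>10^{500000},
\]
so the gain must be below $10^{-500000}$ and the order above $10^{500000}$. By Theorem \ref{thm:upper}, sufficiently extreme choices of the two parameters do work.

\section{Conclusion}\label{sec:conclusion}

For the positive distributed observer over switching rooted digraphs, separable common Lyapunov functions exist below a critical gain and do not exist above it. In the worst case, the reciprocal of that gain and the least order are towers of height $N+O(1)$. Two paths with one directed link give height $N/2+O(1)$. We have not optimized the additive constants. It remains open whether some other pair of graphs can force a height close to $N$.

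\begin{thebibliography}{99}
\bibitem{li} R. Li, Y. Zhang, Y. Tang, and S. Li, ``Observer-based leader-following consensus for positive multi-agent systems over time-varying graphs,'' arXiv:2208.10051, 2022.
\bibitem{hong} Y. Hong, J. Hu, and L. Gao, ``Tracking control for multi-agent consensus with an active leader and variable topology,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{huang} J. Huang, ``The consensus for discrete-time linear multi-agent systems under directed switching networks,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{rantzer} A. Rantzer, ``Scalable control of positive systems,'' \emph{Eur. J. Control}, vol. 24, 2015.
\bibitem{dirr} G. Dirr, H. Ito, A. Rantzer, and B. S. R\"uffer, ``Separable Lyapunov functions for monotone systems: constructions and limitations,'' \emph{Discrete Contin. Dyn. Syst. B}, vol. 20, 2015.
\bibitem{mangesius} H. Mangesius and J.-C. Delvenne, ``On Lyapunov functions and gradient flow structures in linear consensus systems,'' arXiv:1412.6794, 2014.
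\bibitem{jlm} A. Jadbabaie, J. Lin, and A. S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Trans. Autom. Control}, vol. 48, 2003.
\bibitem{ot} A. Olshevsky and J. N. Tsitsiklis, ``On the nonexistence of quadratic Lyapunov functions for consensus algorithms,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{ofir} R. Ofir and A. S. Morse, ``On determining the convergence rate of an infinite product of stochastic matrices,'' arXiv:2607.03623, 2026.
\bibitem{mason} P. Mason, U. Boscain, and Y. Chitour, ``Common polynomial Lyapunov functions for linear switched systems,'' \emph{SIAM J. Control Optim.}, vol. 45, 2006.
\bibitem{ahmadi} A. A. Ahmadi and R. M. Jungers, ``Lower bounds on complexity of Lyapunov functions for switched linear systems,'' arXiv:1504.03761, 2015.
\bibitem{cao} M. Cao, A. S. Morse, and B. D. O. Anderson, ``Reaching a consensus in a dynamically changing environment: a graphical approach,'' \emph{SIAM J. Control Optim.}, vol. 47, 2008.
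\bibitem{rosier} L. Rosier, ``Homogeneous Lyapunov function for homogeneous continuous vector field,'' \emph{Syst. Control Lett.}, vol. 19, 1992.
\bibitem{patterson} S. J. Patterson, ``The limit set of a Fuchsian group,'' \emph{Acta Math.}, vol. 136, 1976.
\bibitem{fv} E. Fornasini and M. E. Valcher, ``Stability and stabilizability criteria for discrete-time positive switched systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{ht} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\end{thebibliography}

\end{document}
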